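# Admissibility and the Stein Effect for Variance-Benchmarked Predictors in Linear Mixed Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Benchmarking the mean and variance of small area estimates can increase their mean squared error. We ask whether another predictor with the same benchmarks can reduce the total error at all parameter values. We settle this for normal linear mixed models with known variance components, provided that the regressors include the benchmarked covariates and the random effects span at least two further dimensions. The constrained best linear unbiased predictor (BLUP) is admissible among benchmarked predictors if and only if an explicit effective dimension is at most two. In the Fay-Herriot model with equal sampling variances, this allows four non-benchmarked regression coefficients, against two without the variance constraint.

For the Fay-Herriot model with an unknown variance component we obtain two opposite results. With equal sampling variances, a suitable variance estimator makes the constrained empirical BLUP admissible for any number of covariates. With unequal variances and a rank condition on the design, it is dominated for a broad class of variance estimators when the variance component is bounded away from zero.

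*Key words and phrases:* Admissibility, benchmarking, best linear unbiased predictor, constrained Bayes, Fay-Herriot model, linear mixed model, small area estimation, Stein effect.

## 1 Introduction

Small area means are commonly predicted by the empirical best linear unbiased predictor (EBLUP). Shrinkage makes such predictions less dispersed than the true means, and Louis (1984) and Ghosh (1992) corrected this by constraining their mean and variance. Datta, Ghosh, Steorts and Maples (2011) extended the constraints, and Jaffe, Ignatiadis and Sen (2025) gave convergence rates for nonparametric versions. Kubokawa (2012) introduced a family of constrained EBLUPs in the general linear mixed model and approximated their mean squared errors (MSE). He found that the full variance constraint raises the MSE in the first order.

These approximations describe one predictor. They do not tell us whether it is the best that the constraints allow. Without constraints, Stein's (1956) effect improves on least squares estimation of three or more regression coefficients; see Gotway and Cressie (1993) for prediction and Berger and Strawderman (1996) for hierarchical models. The work closest to ours is Kubokawa and Strawderman (2013), who reduced admissibility under linear benchmarks to an unconstrained problem of lower dimension, where the threshold is again three. That reduction is unavailable under a variance benchmark, because the predictor must lie on a sphere of data-dependent radius. We know of no earlier admissibility criterion for this case.

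Section 2 sets up the problem. Section 3 gives a necessary and sufficient condition for admissibility when the variance components are known. If generalized and weighted least squares agree on the non-benchmarked coefficients, each of these counts as only half a dimension, and the threshold can move from three to five. A threshold of five is known in other settings, namely the control problem (Berger, Berliner and Zaman, 1982; see also Montiel Olea, Plagborg-Møller and Wolf, 2026) and loss estimation (Johnstone, 1988). Section 4 treats an estimated variance component in the Fay-Herriot model, where the Stein effect can disappear in every dimension. Section 5 states what remains open, and the longer proofs are in the appendix. All the theorems hold for finite samples.

## 2 Benchmarked Predictors

### 2.1 Model and constraints

Let

$$y=X\beta+Zv+\epsilon,\qquad v\sim\mathcal N(0,Q(\psi)),\qquad \epsilon\sim\mathcal N_N(0,R),$$

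where $v$ and $\epsilon$ are independent, $Q(\psi)$ and $R$ are positive definite, and $R$ is known. Write $\Sigma=R+ZQZ'$ and $\omega=(\psi,\beta)$. The target is $\theta=X\beta+Zv$.

For a known positive definite $\Omega$, put $\langle f,g\rangle=f'\Omega g$ and $\|g\|^2=\langle g,g\rangle$. The Euclidean norm is written $|g|$. The risk of $\hat\theta$ is $E_\omega\|\hat\theta-\theta\|^2$, the expectation being over $v$ and $\epsilon$.

With $\hat\beta=(X'\Sigma^{-1}X)^{-1}X'\Sigma^{-1}y$, the BLUP is

$$\hat\theta^{BL}=y-R\Sigma^{-1}(y-X\hat\beta).$$

Replacing $\psi$ by an estimator $\hat\psi$ gives the EBLUP $\hat\theta^{EB}$. For an $N\times L$ matrix $W$, let

$$\Pi=I-W(W'\Omega W)^{-1}W'\Omega,\qquad b=\Pi\hat\theta^{EB}.$$

We call $\hat\theta$ *benchmarked* if it satisfies the constraints of Kubokawa (2012),

$$\text{(C1)}\quad W'\Omega\hat\theta=t_1(y),\qquad\qquad \text{(C2)}\quad \|\Pi\hat\theta\|^2=t_2(y):=\|b\|^2+h(\hat\psi).$$

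His variance constraints take $h=N^{-r}\,\mathrm{tr}[\Omega\Pi\,\mathrm{Cov}(\theta|y)]$ for $0\le r\le1$, and his mean constraint takes $h=0$. The constrained EBLUP is

$$\hat\theta^{CEB}=W(W'\Omega W)^{-1}t_1(y)+ab,\qquad a=\sqrt{t_2}/\|b\|\ge1 .$$

When $\psi$ is known, we set $\hat\psi=\psi$ and call this the constrained BLUP.

We assume the following throughout.

**(A1)** $X=(W,X_*)$ has full column rank $p=L+m$, and $\beta$ ranges over $\mathbb R^p$.

**(A2)** $\mathrm{rank}(X,Z)\ge p+2$.

**(A3)** $t_1(y)$ has finite second moments, $h$ is nonnegative and bounded, $Q(\hat\psi)$ is positive definite, and $\hat\psi(y+X\alpha)=\hat\psi(y)$ for all $\alpha$.

Condition (A1) holds, for instance, if the overall mean is benchmarked and the model has an intercept. The $m$ coefficients of $X_*$ are denoted by $\beta_*$.

We say that $\hat\theta^{CEB}$ is *admissible* if no benchmarked predictor has a risk that is nowhere larger and somewhere smaller.

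### 2.2 Canonical form and a risk identity

Multiply $y,X,Z,W$ by $R^{-1/2}$ and replace $\Omega$ by $R^{1/2}\Omega R^{1/2}$. This leaves the problem unchanged, so we take $R=I$ in this subsection and in all proofs.

Let $\mathcal X$ be the column space of $X$. We use the Euclidean orthogonal decomposition

$$\mathbb R^N=\mathcal V_0\oplus\mathcal V_1\oplus\mathcal V_2,\qquad \mathcal V_0=\mathrm{col}(W),\qquad \mathcal V_0\oplus\mathcal V_1=\mathcal X .$$

The projections are $P_0,P_1,P_2$, and the components of $g\in\mathbb R^N$ are $g_0,g_1,g_2$. Let $\Sigma_{22}$ be the restriction of $P_2\Sigma$ to $\mathcal V_2$. Put

$$x=y_0+y_1,\quad \mu=X\beta,\quad S=X(X'\Sigma^{-1}X)^{-1}X',\quad T=S\Sigma^{-1},\quad u=Ty=X\hat\beta .$$

Then $u\sim\mathcal N(\mu,S)$ is independent of $y_2$, whose law is centered normal and free of $\beta$. By (A3), $\hat\psi$ is a function of $y_2$.

Since $T$ is a projection onto $\mathcal X$, there is a linear map $B:\mathcal X\to\mathcal V_2$ such that

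$$Tz=z_0+z_1+B'z_2\quad(z\in\mathbb R^N),\qquad T'g=g+Bg\quad(g\in\mathcal X).\tag{2.1}$$

In particular $u=x+B'y_2$. From $\Sigma T'g=Sg\in\mathcal X$ we get

$$Bg=-\Sigma_{22}^{-1}P_2\Sigma g .\tag{2.2}$$

The vector $\Sigma^{-1}(y-u)$ lies in $\mathcal V_2$, and applying $P_2\Sigma$ shows that it equals $\Sigma_{22}^{-1}y_2$. Hence

$$\hat\theta^{BL}=x+w_2=u+w,\qquad \hat\theta^{EB}=x+\hat w_2,$$

where

$$w_2=(I-\Sigma_{22}^{-1})y_2,\qquad w=w_2-B'y_2,\qquad \hat w_2=(I-\hat\Sigma_{22}^{-1})y_2 .$$

By (A2), the covariance matrix of $w_2$ has rank at least two, and $\hat w_2\ne0$ almost surely. Since $b$ has $\mathcal V_2$-component $\hat w_2$, and both $\Sigma_{22}^{-1}$ and $\hat\Sigma_{22}^{-1}$ lie between $0$ and $I$,

$$\|b\|\ge\lambda_{\min}(\Omega)^{1/2}|\hat w_2|,\qquad |\hat w_2-w_2|\le|y_2| .\tag{2.3}$$

Below, $\nabla$ and $\mathrm{div}$ are taken with respect to $x\in\mathcal X$ for fixed $y_2$, or equivalently with respect to $u$.

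**Proposition 2.1** *The benchmarked predictors are the predictors $\hat\theta^{CEB}+\phi(y)$ with*

$$W'\Omega\phi=0,\qquad 2a\langle\phi,b\rangle=-\|\phi\|^2 .\tag{2.4}$$

*The risk of such a predictor minus that of $\hat\theta^{CEB}$ is*

$$\Delta(\omega)=-2E\langle\phi,\theta\rangle=E\Big[\frac{\|\phi\|^2}{a}+2\langle\phi,\hat w_2-w_2\rangle+2\langle\phi,\Sigma^{-1}(u-\mu)\rangle\Big].\tag{2.5}$$

*If, for fixed $y_2$, $\phi$ has bounded continuous derivatives in $x$, then*

$$E[\langle\phi,\Sigma^{-1}(u-\mu)\rangle\mid y_2]=E[\mathrm{div}(T\Omega\phi)\mid y_2].\tag{2.6}$$

**Proof.** The conditions (2.4) restate (C1) and $\|ab+\phi\|=\|ab\|$. They imply that all benchmarked predictors have the same norm, which gives the first equality in (2.5). The second follows from $\langle\phi,\hat\theta^{EB}\rangle=\langle\phi,b\rangle$ and

$$E[\theta|y]=y-\Sigma^{-1}(y-\mu)=\hat\theta^{EB}-(\hat w_2-w_2)-\Sigma^{-1}(u-\mu).$$

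Equation (2.6) is the identity of Stein (1981) for $u\sim\mathcal N(\mu,S)$ on $\mathcal X$. ■

## 3 Admissibility of the Constrained BLUP

In this section $\psi$ is known.

### 3.1 A necessary and sufficient condition

The answer involves a partial version of Kruskal's (1968) condition for equality of least squares estimators.

**(LS)** The generalized least squares estimator of $\beta_*$ coincides with its least squares estimator with weight matrix $R^{-1}$.

Define

$$\ell=\mathrm{rank}(X,\Sigma R^{-1}W)-p,\qquad \kappa=\begin{cases}\ell+m/2&\text{if (LS) holds,}\\ \ell+m&\text{otherwise.}\end{cases}$$

In canonical form, (LS) says that $u_1=y_1$ for all $y$, that is, $B$ vanishes on $\mathcal V_1$. By (2.2), $\ell$ is the rank of $B$ on $\mathcal V_0$.

**Theorem 3.1** *Assume* (A1)-(A3) *and let $\psi$ be known. The constrained BLUP is admissible if and only if $\kappa\le2$. If $\kappa>2$, some benchmarked predictor has strictly smaller risk at every $\beta$.*

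The proof is in Sections A.2 and A.3. The criterion does not depend on $\Omega$, $t_1$ or $h$, so it is the same for all $r$.

For comparison, suppose that (C2) is dropped. The unknown part of $E[\Pi\theta|y]$ is $\Pi R\Sigma^{-1}X\beta$, which ranges over a space of dimension $\ell+m$. The Stein effect then begins at $\ell+m=3$. Thus the variance constraint removes the Stein effect exactly when (LS) holds and $(\ell,m)$ is $(0,3)$, $(0,4)$ or $(1,2)$.

The intuition is as follows. Under (LS), shrinking a large $\hat\beta_*$ toward zero changes mainly the length of $b$, and (C2) restores that length. Only a small change of direction survives.

**Example 3.1** The model of Fay and Herriot (1979) has $Z=I$, $Q=\psi I$ and $R=D=\mathrm{diag}(d_1,\dots,d_N)$. If the $d_i$ are equal, then $B=0$, and the constrained BLUP is admissible if and only if $m\le4$. If instead $(X,DX)$ has rank $2p$, then $B$ is injective and $\kappa=p$. In that case the predictor is admissible with an intercept and one covariate, and inadmissible with an intercept and two. ■

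**Example 3.2** Take the nested error regression model with at least three areas, an intercept $W$, and $m$ covariates centered within areas. Then $Z'X_*=0$, so (LS) holds. Also $\ell=0$ if the area sample sizes are equal, and $\ell=1$ otherwise. The constrained BLUP is admissible exactly for $m\le4$ in the first case and exactly for $m\le2$ in the second. ■

### 3.2 An improved predictor in closed form

Under (LS) and precision weights there is a simple dominating predictor. It shrinks the regression part of $b$ and transfers the lost dispersion to the random effect part. Put

$$b_1=\Pi X\hat\beta,\quad b_2=b-b_1,\quad \rho=\|b_1\|,\quad \nu=\|b_2\|,\quad g=\frac{(m-4)\nu^2}{(m-4+\rho^2)(\rho^2+\nu^2)} .$$

**Theorem 3.2** *Assume* (A1)-(A3) *and* (LS)*. Let $\psi$ be known, $\Omega=R^{-1}$ and $m\ge5$. Then*

$$W(W'\Omega W)^{-1}t_1(y)+(a-g)b_1+\{a^2+(2a-g)g\rho^2/\nu^2\}^{1/2}b_2$$

*is benchmarked, and $\Delta(\omega)\le-(m-4)E[g]<0$ for every $\beta$.*

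**Proof.** In canonical form $\Omega=I$, $b_1=u_1$ and $b_2=w_2$. These vectors are orthogonal, so (C2) follows by adding squared lengths.

We have $0<g\le1\le a$, $\phi_1=-gu_1$ and $|\phi_2|\le g\rho^2/\nu$. Hence

$$|\phi|^2\le g^2\rho^2(\rho^2+\nu^2)/\nu^2\le(m-4)g .$$

By (LS), $B'\phi_2\in\mathcal V_0$. This term has zero divergence because $\phi$ does not depend on $u_0$. Therefore

$$\mathrm{div}(T\phi)=\mathrm{div}\,\phi_1=-g\Big\{m-\frac{2\rho^2}{m-4+\rho^2}-\frac{2\rho^2}{\rho^2+\nu^2}\Big\}\le-(m-4)g .$$

Proposition 2.1 completes the proof. ■

To see the size of the gain, take the Fay-Herriot model with $d_i=1$ and $\beta_*=0$, and let $N\to\infty$ with $p$ fixed. Then $\rho^2\sim(1+\psi)\chi_m^2$ and $\nu\to\infty$ in probability. By Jensen's inequality, the limit of $(m-4)E[g]$ is at least $(m-4)^2/\{(2+\psi)m\}$. For comparison, the total MSE that the BLUP incurs by estimating $\beta$ is $p/(1+\psi)$.

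## 4 The Constrained EBLUP in the Fay-Herriot Model

We now let $\psi$ be unknown, with parameter space $\{\psi>\psi_0,\ \beta\in\mathbb R^p\}$ for a given $\psi_0\ge0$.

### 4.1 Equal sampling variances

Let $D=dI$, $n=N-p$, $\gamma=\psi/(\psi+d)$ and $\gamma_0=\psi_0/(\psi_0+d)$. Let $V$ be the residual sum of squares divided by $d$. The restricted likelihood is proportional to

$$L_R(\gamma)=(1-\gamma)^{n/2}e^{-(1-\gamma)V/2}.$$

Fix $\lambda\in(\gamma_0,1)$ and define

$$\hat\gamma=\frac{\int_{\gamma_0/\lambda}^1 t\,L_R(t)^\lambda\,dt}{\int_{\gamma_0/\lambda}^1L_R(t)^\lambda\,dt},\qquad \hat\psi=\frac{d\,\hat\gamma}{1-\hat\gamma}.\tag{4.1}$$

Thus $\hat\gamma$ is the mean of a fractional posterior, a device used for other purposes by Walker and Hjort (2001).

**Theorem 4.1** *Assume* (A1)-(A3) *in the Fay-Herriot model with equal sampling variances, and let $\psi_0\ge0$. The constrained EBLUP based on* (4.1) *is admissible, whatever the value of $m$.*

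**Proof.** We construct a proper prior whose posterior mean is a constant multiple of the EBLUP. Give $\gamma$ a density on $(\gamma_0,\lambda)$ proportional to the bounded function

$$(1-\gamma/\lambda)^{\lambda n/2}(1-\gamma)^{-n/2}.$$

In canonical form $\Sigma=(1-\gamma)^{-1}I$. Given $\gamma$, let $\mu$ be centered normal on $\mathcal X$ with covariance $\{(1-\lambda)^{-1}-(1-\gamma)^{-1}\}I$. Then $x$ has covariance $(1-\lambda)^{-1}I$ for every $\gamma$, and

$$E[\theta|y,\gamma]=\lambda x+\gamma y_2 .$$

The posterior density of $t=\gamma/\lambda$ is proportional to $(1-t)^{\lambda n/2}e^{\lambda tV/2}$, and hence to $L_R(t)^\lambda$. It follows that

$$E[\theta|y]=\lambda(x+\hat\gamma y_2)=\lambda\hat\theta^{EB}.$$

By (2.4) and the first equality in (2.5), the prior average of $\Delta$ equals

$$-2\lambda E\langle\phi,b\rangle=\lambda E[\|\phi\|^2/a],$$

with expectations under the marginal law of $y$. This is positive unless $\phi=0$ almost everywhere. ■

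The estimator (4.1) is close to the usual one. Take $\psi_0=0$ and $\lambda=1/2$. Then $1-\hat\gamma$ is the mean of a gamma law truncated to $(0,1)$, whose untruncated mean is $(n+4)/V$. The untruncated restricted maximum likelihood estimate of $1-\gamma$ is $n/V$.

The variance constraint is essential in Theorem 4.1. Without (C2), and with $\Omega=I$, James-Stein shrinkage of $y_1$ dominates as soon as $m\ge3$, whichever $\hat\psi$ is used.

### 4.2 Unequal sampling variances

When the sampling variances differ, the Stein effect can persist for a whole class of variance estimators.

**Theorem 4.2** *Assume* (A1)-(A3) *in the Fay-Herriot model. Suppose that $N>2p$, $\psi_0>0$ and*

$$\mathrm{rank}(X,DX)-p>1+\sqrt{\max_i d_i/\min_i d_i}.\tag{4.2}$$

*Let $\hat\psi$ be continuous at $y=0$ and satisfy $\hat\psi(-y)=\hat\psi(y)$. Then some benchmarked predictor has strictly smaller risk than $\hat\theta^{CEB}$ for all $\beta$ and all $\psi>\psi_0$.*

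The proof is in Section A.4. The theorem covers the truncated Prasad-Rao and Fay-Herriot estimators used by Kubokawa (2012). Condition (4.2) already holds for an intercept and two covariates if $(X,DX)$ has rank six and $\max d_i<4\min d_i$. The variance pattern (a) of his simulation study satisfies this last inequality.

## 5 Concluding Remarks

Under (A1)-(A3) and known variance components, Theorem 3.1 determines exactly when the constrained BLUP can be uniformly improved without changing its benchmarks. For an estimated variance component, Theorem 4.1 shows that no improvement theorem can cover all constrained EBLUPs, however many covariates there are. Theorem 4.2 gives designs in which improvement is possible.

Several limits should be noted. The improvements concern total risk, not the risk in each area. The predictors built in the appendix establish domination, but their gains may be very small. Theorem 4.1 concerns the estimator (4.1) only. We do not know whether (4.2) is sharp or whether Theorem 4.2 extends to $\psi_0=0$. Benchmarks on covariates outside the model are not treated.

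## A Appendix

We use the canonical form of Section 2.2. The letter $K$ denotes a finite constant that may change from line to line.

### A.1 Two lemmas

As in the work of Brown (1971) and Stein (1981), inadmissibility is tied to a differential inequality. The two lemmas adapt this approach to perturbations that must preserve (C2).

**Lemma A.1** *Let $A\subset\mathcal V_2$ be a bounded measurable set on which $|\hat w_2|$ is bounded away from zero. Let $z(y)\in\mathcal V_1\oplus\mathcal V_2$ vanish for $y_2\notin A$ and satisfy $z'\hat\theta^{EB}=0$. Suppose that $z$ is continuously differentiable in $x$, with $z$ and $\nabla z$ bounded. Then for all small $\varepsilon>0$ there is a benchmarked predictor with*

$$\Delta(\omega)\le-2\varepsilon E\big[\mathrm{div}(Tz)+z'(\hat w_2-w_2)\big]+K\varepsilon^2E\big[|z|^2+|\nabla z|^2\big].$$

*The constant $K$ is free of $\varepsilon$ and depends on $\omega$ only through an upper bound for the norm of $T$.*

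**Proof.** Put $\tau=\Omega^{-1}z$. Then $W'\Omega\tau=0$ and $\langle\tau,b\rangle=0$. By (2.3), $\|b\|$ is bounded away from zero on $A$, so $\varepsilon^2\|\tau\|^2\le t_2/2$ for small $\varepsilon$. In $\hat\theta^{CEB}$, replace $ab$ by

$$\sqrt{t_2-\varepsilon^2\|\tau\|^2}\;\frac b{\|b\|}-\varepsilon\tau .$$

This preserves both constraints and gives $\phi=-\varepsilon\tau-\vartheta$, where

$$\vartheta=\frac{\varepsilon^2\|\tau\|^2}{\sqrt{t_2}+\sqrt{t_2-\varepsilon^2\|\tau\|^2}}\cdot\frac b{\|b\|}.$$

On $A$ the first denominator is bounded away from zero. Both it and $b/\|b\|$ have bounded gradients, because $b=\Pi(x+\hat w_2)$ and $h(\hat\psi)$ is free of $x$. Therefore

$$\|\phi\|^2+|\vartheta|+|\nabla\vartheta|\le K\varepsilon^2(|z|^2+|\nabla z|^2).$$

Substitute into (2.5) and (2.6), using $a\ge1$ and the boundedness of $\hat w_2-w_2$ on $A$. ■

**Lemma A.2** *Let $\psi$ be known. Let $\zeta:\mathcal X\to\mathcal V_1\oplus\mathcal V_2$ be continuously differentiable, and put $q(u)=\zeta(u)'u$. Suppose that a bounded positive continuous function $\chi$ on $\mathcal X$ satisfies*

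$$\mathrm{div}(T\zeta)\ge\chi^2,\qquad |\zeta|+|\nabla\zeta|+|q|+|\nabla q|\le K\chi .\tag{A.1}$$

*Then some benchmarked predictor has $\Delta<0$ for every $\beta$.*

**Proof.** Let $A=\{|y_2|\le1,\ |w_2|\ge c\}$, with $c>0$ so small that $\Pr(A)>0$. On $\mathcal V_1\oplus\mathcal V_2$ define the linear map

$$U=E\big[w_2w'/|w_2|^2\mid A\big],$$

whose range lies in $\mathcal V_2$.

The map $I-U$ is invertible. Indeed, $Uf=f$ implies $f\in\mathcal V_2$ and $|f|^2=E[(f'w_2)^2/|w_2|^2\mid A]$. This forces $f=0$, because by (A2) the vector $w_2$ lies on a given line with probability zero.

Put $\xi=(I-U)^{-1}\zeta(u)$. Then $\xi_1=\zeta_1$, so $\xi'u=q$. Define

$$z=1_A\Big\{\xi-(q+\xi'w)\frac{w_2}{|w_2|^2}\Big\}.$$

Since $w_2'(u+w)=|w_2|^2$, we have $z'\hat\theta^{BL}=0$. The term containing $q$ is odd in $y_2$, so

$$E[z|u]=\Pr(A)(I-U)\xi=\Pr(A)\zeta(u).$$

Moreover, $z$ is linear in $(\zeta,q)$ with bounded coefficients that depend only on $y_2$. We may therefore interchange this expectation with differentiation, and $|z|+|\nabla z|\le K1_A\chi(u)$. Lemma A.1 now gives

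$$\Delta\le\Pr(A)(-2\varepsilon+K\varepsilon^2)E[\chi(u)^2],$$

which is negative for every $\beta$ when $\varepsilon$ is small. ■

### A.2 Proof of Theorem 3.1: admissibility

Let $\mathcal K=\mathcal V_0\cap\ker B$, and let $\mathcal L$ be its orthogonal complement in $\mathcal V_0$. Then $\dim\mathcal L=\ell$. Denote the corresponding components of $u$ by $u_{\mathcal K}$ and $u_{\mathcal L}$.

Suppose that $\kappa\le2$ and that a benchmarked predictor has $\Delta\le0$ for all $\beta$. We apply the method of Blyth (1951) with priors that spread at two different rates. Let $s=1/2$ under (LS) and $s=1$ otherwise. For a small fixed $c>0$ and small $\lambda\in(0,1/4]$, define on $\mathcal X$

$$\Lambda=\lambda^sP_1+\lambda P_{\mathcal L}+cP_{\mathcal K},\qquad f_\lambda(u)=\exp(-u'\Lambda u/2).$$

Then $\Lambda^{-1}-S$ is positive definite on $\mathcal X$, and $\int f_\lambda\,du$ is a constant multiple of $\lambda^{-\kappa/2}$.

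Under the prior $\mu\sim\mathcal N(0,\Lambda^{-1}-S)$, the marginal density of $u$ is proportional to $f_\lambda$, and $E[u-\mu|y]=S\Lambda u$. Let $\iint$ denote integration with respect to $du$ and the law of $y_2$. Averaging (2.5) gives

$$\iint\big\{\|\phi\|^2/a+2\langle\phi,T'\Lambda u\rangle\big\}f_\lambda\le0 .\tag{A.2}$$

The integrals are finite because $\|\phi\|^2\le4t_2$.

The vector $T'u_{\mathcal K}=u_{\mathcal K}$ lies in $\mathcal V_0$, so it contributes nothing to (A.2). Under (LS) we also have $T'u_1=u_1=\hat\theta^{BL}-w-u_0$, and the constraint (2.4) yields

$$2\langle\phi,T'u_1\rangle=-\|\phi\|^2/a-2\langle\phi,w\rangle .$$

This identity replaces the unbounded $u_1$ by the ancillary $w$, and it is the source of the half dimensions. Put

$$e_\lambda=\begin{cases}\lambda T'u_{\mathcal L}-\lambda^{1/2}w&\text{under (LS)},\\ \lambda T'(u_{\mathcal L}+u_1)&\text{otherwise.}\end{cases}$$

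Since $1-\lambda^{1/2}\ge1/2$, in both cases (A.2) implies

$$I_\lambda:=\iint\frac{\|\phi\|^2}{a}f_\lambda\le4\iint\|\phi\|\,\|e_\lambda\|f_\lambda .\tag{A.3}$$

By (2.3), $a\le\bar a:=1+K/|w_2|$. Condition (A2) gives $E|w_2|^{-3/2}<\infty$, so $E[\bar a(1+|w|^2)]<\infty$ by Hölder's inequality. Each coordinate of $u$ occurring in $e_\lambda$ has marginal variance $1/\lambda$. Consequently

$$\iint a\|e_\lambda\|^2f_\lambda\le K\lambda^{1-\kappa/2}\le K .$$

The Cauchy-Schwarz inequality in (A.3) shows that $I_\lambda$ is bounded. As $\lambda\downarrow0$, $f_\lambda$ increases to a positive function $f_0$. Hence $I_\lambda$ increases to $I_0=\iint\|\phi\|^2a^{-1}f_0<\infty$.

Now split the right side of (A.3) at $|u|=t$ and apply Cauchy-Schwarz to each part. On $\{|u|\le t\}$ the integral of $a\|e_\lambda\|^2f_\lambda$ is $O(\lambda)$. Letting $\lambda\downarrow0$, we get

$$I_0\le K\Big(\iint_{|u|>t}\frac{\|\phi\|^2}{a}f_0\Big)^{1/2},$$

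with $K$ free of $t$. The right side tends to zero as $t\to\infty$. Thus $\phi=0$ almost everywhere. ■

### A.3 Proof of Theorem 3.1: inadmissibility

Suppose that $\kappa>2$. Since (LS) can fail only when $m\ge1$, the following three cases are exhaustive. In each we construct $\zeta$ satisfying (A.1). Recall from (2.1) that $T\zeta=\zeta_1+B'\zeta_2$.

**[Case 1] (LS) holds.** The range of $B'$ is $\mathcal L$. Choose a linear map $C:\mathcal L\to\mathcal V_2$ with $B'C=I$, and put

$$F=1+|u_1|^4+|u_{\mathcal L}|^2,\qquad \zeta=\frac{u_1/2+Cu_{\mathcal L}}F .$$

Then $T\zeta=(u_1/2+u_{\mathcal L})/F$ and

$$\mathrm{div}(T\zeta)=\frac\kappa F-\frac{2(F-1)}{F^2}\ge\frac{\kappa-2}F .$$

Also $q=|u_1|^2/(2F)$ and $|\nabla F|\le KF$. Thus (A.1) holds with $\chi^2=(\kappa-2)/F$.

In the remaining cases, let $\mathcal R\subset\mathcal X$ be the range of $B'$. Failure of (LS) means that $P_1\mathcal R\ne\{0\}$, and we have $\dim P_0\mathcal R=\ell$.

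**[Case 2] (LS) fails, and either $m\ge3$, or $m=2$ and $\ell\ge1$.** Choose $c=B'n\in\mathcal R$ with $c_1\ne0$. If $m=2$, require also $c_0\ne0$. This is possible because $\mathcal R$ is not the union of two proper subspaces.

There is then a plane in $\mathcal V_1$ that neither contains $c$ nor is orthogonal to it. After rescaling $n$, we can write

$$c=f^{(1)}+\alpha f^{(3)},\qquad\alpha\ne0,$$

where $f^{(1)},f^{(2)},f^{(3)}\in\mathcal X$ are orthonormal and the first two span that plane. Use the coordinates

$$s=(s_1,s_2,s_3)'=(u'f^{(1)},\,u'f^{(2)},\,u'f^{(3)}/\alpha)' .$$

For a function $F(s)$ chosen below, define

$$\zeta=\frac{-s_2f^{(1)}+s_1f^{(2)}+(2s_1-2s_2+s_3)n}{F}.$$

Then $q=0$. The field $T\zeta$ lies in the span of the three vectors $f^{(i)}$, and its coordinates are $Ms/F$, where

$$M=\begin{pmatrix}2&-3&1\\1&0&0\\2&-2&1\end{pmatrix}.$$

The coefficients were chosen by pole placement, as in linear control theory, so that $M$ has characteristic polynomial $(t-1)^3$. Thus $M-I$ is nilpotent. Rescaling a Jordan basis gives an inner product norm $|\cdot|_*$ in which $M-I$ has operator norm at most $1/4$. With $F=1+|s|_*^2$,

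$$\mathrm{div}(T\zeta)\ge\frac3F-\frac{5|s|_*^2}{2F^2}\ge\frac1{2F}.$$

Hence (A.1) holds with $\chi^2=1/(2F)$.

**[Case 3] (LS) fails, $m=1$ and $\ell\ge2$.** Let $f$ be a unit vector spanning $\mathcal V_1$. A generic plane in $\mathcal R$ is mapped injectively by $P_0$ and is not orthogonal to $f$. Choose a basis $c^{(i)}=B'n^{(i)}$, $i=1,2$, of such a plane with $f'c^{(1)}=1$ and $f'c^{(2)}=0$.

Put $c^{(3)}=f-c^{(1)}$. The three vectors $c^{(i)}$ are independent, and $f'c^{(3)}=0$. Complete them to a basis of $\mathcal X$ by vectors orthogonal to $f$. Let $(\xi,\eta,s)$ be the first three coordinates of $u$ in this basis, so that $\xi=f'u$.

For a field $J=(J_1,J_2,J_3)$ depending on $(\xi,\eta,s)$, set

$$\zeta=(J_1-J_3)n^{(1)}+J_2n^{(2)}+J_3f .$$

Then $T\zeta=\sum_iJ_ic^{(i)}$, so $\mathrm{div}(T\zeta)=\mathrm{div}J$. Also $q=\xi J_3$. Put

$$F=1+\xi^2+\eta^2+s^4,\qquad \sigma=\frac{\xi}{(1+\xi^2)^{1/2}},\qquad \dot\sigma=\frac{d\sigma}{d\xi}=(1+\xi^2)^{-3/2},$$

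$$\chi^2=F^{-1}+\dot\sigma F^{-1/2},\qquad Y=\sigma\xi F^{-3/2}.$$

Note that $\xi^2/F^2\le Y\le1/F$. Define

$$\begin{aligned}J^a&=(\xi/F,\ \eta/F,\ 0),\\ J^b&=\big(-\sigma\,\partial_s(sF^{-1/2}),\ 0,\ \dot\sigma sF^{-1/2}\big),\\ J^c&=(\sigma F^{-1/2}+\xi/F,\ 0,\ 0).\end{aligned}$$

Differentiation gives

$$\begin{aligned}\mathrm{div}J^a&=2(1+s^4)/F^2,\\ \mathrm{div}J^b&=Y(1-6s^4/F)\ge Y-6s^4/F^2,\\ \mathrm{div}J^c&=\chi^2-Y-2\xi^2/F^2\ge\chi^2-3Y .\end{aligned}$$

Thus $J=9J^a+3J^b+J^c$ satisfies $\mathrm{div}J\ge\chi^2$.

It remains to check the size bounds. We have $\partial_s(sF^{-1/2})=F^{-1/2}(1-2s^4/F)$ and $|\nabla F|\le KF$. Hence $J_1$, $J_2$ and their gradients are bounded by $KF^{-1/2}\le K\chi$. Since $1+|s|\le2F^{1/4}$, the functions $J_3$, $\xi J_3$ and their gradients are bounded by

$$K(1+\xi^2)^{-1}F^{-1/4}\le K(\dot\sigma F^{-1/2})^{1/2}\le K\chi .$$

So (A.1) holds, and Lemma A.2 completes the proof in all three cases. ■

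### A.4 Proof of Theorem 4.2

In canonical form $\Sigma=I+\psi H$ with $H=D^{-1}$. Let $G$ and $H_{22}$ be the restrictions of $P_2H$ to $\mathcal X$ and to $\mathcal V_2$. Then $G$ has rank $k=\mathrm{rank}(X,DX)-p$, and (2.2) gives

$$B=-\psi(I+\psi H_{22})^{-1}G .$$

In particular, $B$ and $T$ are bounded uniformly in $\psi$.

We first construct a field that works for all $\psi>\psi_0$. Put

$$\Gamma=G'H_{22}^{-1/2}G,\qquad \Gamma_\psi=\psi G'(I+\psi H_{22})^{-1}G,\qquad \varrho=\sqrt{\max d_i/\min d_i}.$$

The spectrum of $H_{22}$ lies in $[1/\max d_i,\,1/\min d_i]$. Let $\alpha_\psi$ be the minimum of $\psi\sqrt t/(1+\psi t)$ over this interval. It increases with $\psi$. The logarithm of $\psi\sqrt t/(1+\psi t)$ has derivative in $[-1/2,1/2]$ with respect to $\log t$. Therefore

$$\alpha_\psi\Gamma\le\Gamma_\psi\le\varrho\alpha_\psi\Gamma .$$

With $\Gamma^+$ the Moore-Penrose inverse, define

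$$F(x)=1+x'\Gamma^+x,\qquad \zeta(x)=-G\Gamma^+x/F(x)\in\mathcal V_2 .$$

Then $|\zeta|\le KF^{-1/2}$, $|\nabla\zeta|\le K/F$ and $T\zeta=\Gamma_\psi\Gamma^+x/F$. The nonzero eigenvalues $\lambda_1\le\dots\le\lambda_k$ of $\Gamma_\psi\Gamma^+$ lie in $[\alpha_\psi,\varrho\alpha_\psi]$. Hence, by (4.2),

$$\mathrm{div}(T\zeta)\ge\frac{\sum_i\lambda_i-2\lambda_k}F\ge\frac cF,\qquad c=\alpha_{\psi_0}(k-1-\varrho)>0 .\tag{A.4}$$

Next we make the field orthogonal to the EBLUP. Since $N-p>p\ge k$, there is a unit vector $n\in\mathcal V_2$ orthogonal to the range of $G$. Write $\hat n=\hat w_2/|\hat w_2|$.

The estimator $\hat\psi$ is positive, even and continuous at zero. So $\hat w_2$ is odd in $y_2$, and $\hat w_2=\{C+o(1)\}y_2$ as $y_2\to0$ for an invertible $C$. For each $\delta\in(0,1)$ there is therefore a set $A=-A$ of positive Lebesgue measure on which $|\hat w_2|$ is bounded away from zero and

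$$|y_2|\le\delta,\qquad \min(|\hat n-n|,|\hat n+n|)\le\delta .$$

Put $z=1_A(I-\hat n\hat n')\zeta(x)$. This field does not depend on $\omega$ and satisfies the conditions of Lemma A.1. Since $n'\zeta=0$, (A.4) gives

$$\mathrm{div}(Tz)\ge1_A(c-K\delta)/F(x).\tag{A.5}$$

For the other linear term in Lemma A.1, let $e=1_A(I-\hat n\hat n')(\hat w_2-w_2)$. It is odd in $y_2$ and independent of $u$, so $E[\zeta(u)'e]=0$. By (2.3), $|e|\le\delta$. On $A$ we have $|u-x|=|B'y_2|\le K\delta$, so $F$ changes by at most a constant factor along the segment from $x$ to $u$. Thus

$$\big|E[z'(\hat w_2-w_2)]\big|=\big|E[\{\zeta(x)-\zeta(u)\}'e]\big|\le K\delta^2E[1_A/F(x)].\tag{A.6}$$

The constants in (A.5) and (A.6) are free of $\delta$ and $\omega$. Fix $\delta$ so small that $K\delta+K\delta^2\le c/2$. Lemma A.1 then gives

$$\Delta(\omega)\le(-c\varepsilon+K'\varepsilon^2)E[1_A/F(x)],$$

with $K'$ free of $\omega$. For small $\varepsilon$ this is negative for all $\beta$ and all $\psi>\psi_0$. ■
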